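# Box Constraints in Multidimensional Scaling: Boundary Curvature, Error Floors and Minimax Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kong, Qi and Qi improve localization by adding distance bounds to their Full-space Sparse MDS (FSMDS). They observe that one-sided bounds leave an error floor even when the bounds are exact. We determine the order of this floor for $n$ uniform random points in an arbitrary planar convex region. Our setting has complete data, unit weights, Gaussian noise on the squared distances and global minimizers, and we take the small-noise limit. Up to absolute constants, the squared error per unit noise variance is the boundary integral of an explicit maximal function of the curvature. Its order is $\min\{(nk^2)^{1/5},n^{1/3}\}$ for regular $k$-gons, uniformly in $k$, and every exponent between $1/5$ and $1/3$ occurs for some region. In the same limit, no estimator beats the floor by more than a constant factor over a class of nearly exact bounds. For normalized regions, we also find the order of the minimax error under two-sided bounds whose relative width is any multiple of the noise level.

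**Index Terms**—Multidimensional scaling, Euclidean distance matrix, box constraints, expansive motions, statistical dimension, minimax lower bounds.

## I. INTRODUCTION

Multidimensional scaling (MDS) recovers $n$ points from noisy pairwise distances. When the unknown is a Euclidean distance matrix (EDM) $D$, prior knowledge is easily added through box constraints $L\le D\le U$ [1], [2]. Kong, Qi and Qi [1] present this ability as a main advantage of their FSMDS model.

They test it in [1, Sect. VI-C, Fig. 6] by moving the bounds towards the true distances of an indoor network. With two-sided bounds the error tends to zero. With only lower or only upper bounds it stalls between $0.4$m and $0.5$m. This paper asks what determines that floor, and how much any method can gain from the bounds.

Limits of Cramér–Rao type [3] do not cover a parameter at a corner of the feasible set. With exact one-sided bounds, that corner is described by the cone of *expansive motions*. This cone is central to the carpenter's rule theorem [4], and its combinatorics was worked out in [5]. We need its statistical dimension [6], which is known to govern small-noise denoising over convex sets [7]. On the line the cone is that of isotonic regression, and the answer has order $\log n$ [8]. We know of no published estimate in the plane.

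The closest statistical work is on convex regression, where polytopes and smooth domains have different rates [9], [10]. The closest geometric work counts vertices of random convex hulls [11], [12]. Each hull vertex can move outward freely, so those counts give lower bounds for our problem. They turn out to be sharp for a disc, but too small by a power of $n$ in general.

Our contributions, in the small-noise model of Sect. II, are as follows.

- (i) We give one formula for the floor in *every* planar convex region, with constants independent of the region and of $n$ (Thm. 3.1). It links the floor to the affine perimeter and yields a continuum of rates (Cor. 3.2).
- (ii) We show that the floor binds every estimator when the bounds are nearly exact (Thm. 5.1).
- (iii) We determine the minimax error for two-sided bounds in normalized regions (Thm. 5.2).

Sect. II reduces the problem to expansive motions. Sect. III states the main theorem, and Sect. IV builds the decomposition used to prove it. Sect. V treats arbitrary estimators and Sect. VI concludes. The longer proofs are in the appendices.

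## II. BACKGROUND, FSMDS AND EXPANSIVE MOTIONS

### A. Notation

The letters $c,C,n_0$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive absolute constants, unless stated otherwise. For a symmetric matrix with zero diagonal, $\|A\|^2:=\sum_{i<j}A_{ij}^2$. The Frobenius norm is $\|\cdot\|_F$. For $v=(v_1,\dots,v_n)\in(\mathbb R^2)^n$, we put $\|v\|^2:=\sum|v_i|^2$.

The statistical dimension of a closed convex cone $\mathcal K$ is
$$\operatorname{sd}(\mathcal K):=\mathbb E\|\Pi_{\mathcal K}g\|^2=\mathbb E\Big(\sup_{v\in\mathcal K,\ \|v\|\le1}\langle g,v\rangle\Big)^2,$$
where $g$ is standard Gaussian and $\Pi_{\mathcal K}$ is the projection. The expectation of the supremum itself is the Gaussian width $\operatorname{gw}(\mathcal K)$. By the Gaussian Poincaré inequality, $\operatorname{gw}^2\le\operatorname{sd}\le\operatorname{gw}^2+1$. For the Chernoff, Bernstein and Sudakov–Fernique inequalities, see [16].

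### B. The Model

Let $x_1,\dots,x_n$, $n\ge3$, be independent and uniform in a convex body $\Omega\subset\mathbb R^2$. Write $D(y)_{ij}:=|y_i-y_j|^2$ and $D^0:=D(x)$. The data are $\bar\Delta=D^0+\sigma G$, where $G$ is symmetric with zero diagonal and independent $N(0,1)$ entries above it. With unit weights, the FSMDS model [1, Eq. (23)] reads
$$\min_{D,Z}\ \tfrac12\|D+Z-\bar\Delta\|_F^2+\mu\psi(Z)\quad\text{s.t. } L\le D\le U,\ D\text{ a planar EDM}.\tag{1}$$
Here $Z$ is symmetric, $\mu>0$ is fixed, and $\psi(Z)$ is $\|Z\|_1$ or $\|Z\|_1-\|Z\|_F$.

*Exact lower bounds* means that $L=D^0$ and $U$ is fixed and strictly larger off the diagonal. *Exact upper bounds* means that $U=D^0$ and $L=0$. For a global minimizer $\hat D$, define
$$\operatorname{Risk}_n(\Omega):=\mathbb E_x\lim_{\sigma\to0}\sigma^{-2}\,\mathbb E_G\|\hat D-D^0\|^2 .$$

### C. Reduction to a Cone

Define the rigidity map and the expansion cone by
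$$(Rv)_{ij}:=\langle x_i-x_j,v_i-v_j\rangle,\qquad \mathcal M:=\{v:Rv\ge0\}.$$
Call $v$ *strict* if $(Rv)_{ij}>0$ for all $i\ne j$. Since $v=x$ is strict, strict motions are dense in $\mathcal M$.

*Lemma 2.1:* With exact lower or exact upper bounds, the limit above equals $\operatorname{sd}(R\mathcal M)$ almost surely.

*Proof:* Deleting a nonzero diagonal from $Z$ lowers the objective. So an optimal $Z$ has zero diagonal, and then $\psi(Z)\ge(\sqrt2-1)\|Z\|_F$. Comparison with $(D^0,0)$ gives
$$\|\hat D+Z-\bar\Delta\|_F\le\sigma\|G\|_F,\qquad \|Z\|_F\lesssim\sigma^2\|G\|_F^2/\mu.\tag{2}$$
Replacing $Z$ by $0$ raises the first term of (1) by at most $\|Z\|_F(\sigma\|G\|_F+\|Z\|_F)$. Hence, for fixed $G$ and small $\sigma$, we have $Z=0$ and $\hat D$ is a feasible point nearest to $\bar\Delta$.

Planar EDMs correspond linearly to centered positive semidefinite matrices of rank at most two. Near $D^0$ they therefore form a manifold with tangent space $\operatorname{range}R$. So every cluster point of $(\hat D-D^0)/\sigma$ lies in $\pm R\mathcal M$, with the plus sign for lower bounds.

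Conversely, for strict $v$ and small $\sigma$, the matrix
$$D(x\pm\sigma v/2)=D^0\pm\sigma Rv+O(\sigma^2)\tag{3}$$
is feasible. Thus $(\hat D-D^0)/\sigma\to\Pi_{\pm R\mathcal M}G$, and (2) permits dominated convergence. ∎

Without bounds, the same proof gives $\dim\operatorname{range}R=2n-3$.

The cone $R\mathcal M$ is unchanged under $x_i\mapsto Tx_i+b$, as one sees by taking $v_i\mapsto T^{-\top}v_i$. So the risk is affinely invariant. By John's theorem we may assume that $\Omega$ is *normalized*:
$$B(0,1)\subset\Omega\subset B(0,2).$$
Let $\mathcal E_0$ be the event that $\sum_i(x_i-\bar x)(x_i-\bar x)^\top\succeq cnI$. For small $c$ it fails with probability at most $Ce^{-c'n}$. Let $\mathcal T$ be the three-dimensional space of infinitesimal rigid motions.

*Lemma 2.2:* Always $\|Rv\|^2\lesssim n\|v\|^2$. On $\mathcal E_0$ the following hold.

- (i) $\|Rv\|^2\asymp n\|v\|^2$ if $v\perp\mathcal T$, or if $v$ is supported on at most $cn$ points.
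- (ii) $\operatorname{sd}(R\mathcal M)\asymp\operatorname{sd}(\mathcal M)$.

*Proof:* The first claim follows from $|x_i-x_j|\le4$.

Let $X$ and $V$ have rows $x_i-\bar x$ and $v_i$. If $v\perp\mathcal T$, then $V$ is centered and $X^\top V$ is symmetric. Double centering sends $Rv$ to $-(XV^\top+VX^\top)$, so
$$\|Rv\|_F^2\ge2\|XV^\top\|_F^2+2\|X^\top V\|_F^2\gtrsim n\|v\|^2.$$
Unit vectors of $\mathcal T$ have entries $O(n^{-1/2})$. So if $v$ has small support, its projection on $\mathcal T$ has norm at most $\|v\|/2$. This proves (i).

Write $\mathcal M=\mathcal T\oplus\mathcal K$ orthogonally. By (i) and Sudakov–Fernique, $\operatorname{gw}(R\mathcal K)\asymp\operatorname{gw}(\mathcal K)$. Both widths are at least $(2\pi)^{-1/2}$, and $\operatorname{sd}(\mathcal M)=3+\operatorname{sd}(\mathcal K)$. This proves (ii). ∎

## III. ONE-SIDED BOUNDS: CURVATURE AND THE ERROR FLOOR

### A. The Formula

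For $p\in\partial\Omega$, let $\kappa(p,\rho)$ be the angle through which the outer normal turns on the closed arc within arclength $\rho$ of $p$. Corners count, and the whole boundary has turning angle $2\pi$. Put $\chi(t):=\min\{t,t^{1/5}\}$ and
$$q_n(p):=\sup_{\rho>0}\frac{\chi\big(n\rho^2\kappa(p,\rho)\big)}{\rho},\qquad F=F_n(\Omega):=\oint_{\partial\Omega}q_n(p)\,dp,$$
where $dp$ is arclength.

*Theorem 3.1:* For every normalized convex body $\Omega\subset\mathbb R^2$ and every $n\ge3$, with exact lower or exact upper bounds,
$$cF_n(\Omega)\le\operatorname{Risk}_n(\Omega)\le CF_n(\Omega).$$

The proof is in Appendices A and B. It shows that $q_n$ is, up to constants, the density along the boundary of points that can move outward independently. The bounds do not stop these moves, because a cheap collective stretching makes room for them.

### B. Consequences

*Corollary 3.2:* In the setting of Thm. 3.1, the following hold.

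- (i) Always $n^{1/5}\lesssim\operatorname{Risk}_n(\Omega)\lesssim n^{1/3}$.
- (ii) The lower and upper limits of $n^{-1/3}\operatorname{Risk}_n(\Omega)$ are within absolute constant factors of the affine perimeter $\oint\kappa_0^{1/3}dp$. Here $\kappa_0$ is the curvature, defined almost everywhere.
- (iii) Every $k$-gon has risk $\lesssim\min\{(nk^2)^{1/5},n^{1/3}\}$. The regular $k$-gon attains this order for all $n$ and $k$.
- (iv) For each $\alpha\in(1/5,1/3)$, some fixed region has risk of order $n^\alpha$, with constants depending on $\alpha$.

*Proof:* We estimate $F$ directly.

(i) The choice $\rho=2\pi$ gives $q_n\gtrsim n^{1/5}$. Let $\kappa^*(p):=\sup_\rho\kappa(p,\rho)/\rho$. Since $\chi(t)\le t^{1/3}$, we have $q_n\le(n\kappa^*)^{1/3}$. The weak-type maximal inequality bounds the length of $\{\kappa^*>u\}$ by $C/u$. Hence $\oint(\kappa^*)^{1/3}$ and $\oint(\kappa^*)^{2/5}$ are $O(1)$.

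(ii) Almost everywhere $\kappa(p,\rho)/\rho\to2\kappa_0(p)$ as $\rho\to0$. Radii bounded away from zero contribute $O(n^{1/5})$. Use $\chi(t)\le t^{1/3}$ for small radii, and test $\rho=(2n\kappa_0)^{-1/3}$ when $\kappa_0>0$. This gives $n^{-1/3}q_n\to(2\kappa_0)^{1/3}$. Dominated convergence applies by (i).

(iii) Let $u(p)$ be the arclength to the nearest vertex. Then $q_n\le(n\kappa^*/u^2)^{1/5}$ and $\oint u^{-4/5}\lesssim k^{4/5}$. Cauchy–Schwarz gives $F\lesssim(nk^2)^{1/5}$. For the regular polygon, let $\rho$ be the larger of the side length and $n^{-1/3}$. Then $\kappa(p,\rho)\asymp\rho$, so $q_n\gtrsim(n/\rho^2)^{1/5}$.

(iv) Write $\alpha=d/(2+d)$ with $1/2<d<1$. Let $f''$ be the self-similar Cantor measure with two pieces of ratio $2^{-1/d}$. Take the region between the graph of $f$ and its chord, and normalize it. Since $\chi$ is subadditive, the two corners add $O(n^{1/5})$.

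Let $u(p)$ be the arclength to the Cantor set. The set $\{u\le\rho\}$ has length of order $\rho^{1-d}$. The Cantor part of $\kappa(p,\rho)$ vanishes for $\rho<u$, is always $O(\rho^d)$, and has order $\rho^d$ for $2u\le\rho\le2$.

Put $\rho_n:=n^{-1/(2+d)}$. The Cantor part of $q_n$ is $O(n^{1/5}\max\{u,\rho_n\}^{(d-3)/5})$, and it has order $1/\rho_n$ where $u\le\rho_n$. The dyadic scale $\rho\ge\rho_n$ therefore contributes $O(n^{1/5}\rho^{(2-4d)/5})$. As $d>1/2$, the scale $\rho_n$ dominates and gives $\rho_n^{-d}=n^\alpha$. ∎

## IV. A DYADIC DESCRIPTION OF THE BOUNDARY

We cut a boundary layer into cells adapted to the curvature. The construction is related to the cap coverings of [12], but along flat parts our cells shrink at a prescribed rate.

### A. Charts

A *chart* is a rotated coordinate system $(s,y)$. Let $y=f(s)$ be the lower boundary of $\Omega$, let $f'$ be its right derivative, and regard $f''$ as a measure. The *height* of a point is $h:=y-f(s)$. On $[-\frac12,\frac12]$ we have $|f'|\le4$, and $\Omega$ contains all points with $0\le h\le1$.

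Put $W:=[-\frac18,\frac18]$. Take a bounded number of charts whose directions are at most $1/32$ apart. The strips $\{s\in W,\ 0\le h\le\frac1{16}\}$ then cover all points of $\Omega$ within distance $c$ of $\partial\Omega$.

### B. Intervals

Consider the dyadic subintervals of $[-\frac14,\frac14]$ of length at most $w_0:=2^{-14}$. Those of length $w_0$ are *roots*. Write $s_I$ for the center of $I$, and $mI$ for its closed concentric dilate.

Let $\lambda_0:=2^{10}w_0^{-3}$. Let $\lambda_I$ be the least power of two such that
$$\lambda_I\ge\lambda_0\quad\text{and}\quad\lambda_I\ge128f''(3J)/|J|^3\ \text{ for all }J\supseteq I.$$
Define a slope, a height and a sample size by
$$\theta_I:=\lambda_I|I|^3,\qquad H_I:=\lambda_I|I|^4,\qquad N_I:=n\lambda_I|I|^5.$$
Roots have $\lambda_I=\lambda_0$ and $H_I=1/16$.

*Lemma 4.1:*

- (i) A child $I'$ of $I$ has $\lambda_I\le\lambda_{I'}\le8\lambda_I$. Hence $\theta_{I'}\le\theta_I\le2^{10}$, $H_{I'}/H_I\in[\frac1{16},\frac12]$ and $N_{I'}/N_I\in[\frac1{32},\frac14]$.
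- (ii) Adjacent intervals of equal length satisfy $\lambda_I\le8\lambda_{I'}$.
- (iii) We have $f''(3I)\le\theta_I/128$. If $\lambda_I$ exceeds the value at the parent of $I$, then $f''(3I)>\theta_I/256$.

*Proof:* Part (i) follows from $3I'\subset3I$, and (iii) from the definition. For (ii), ancestors $J\supseteq I$ and $J'\supseteq I'$ of equal length coincide or are adjacent. Unless they are roots, $3J$ lies in the triple of the parent of $J'$. ∎

Assume $n\ge n_0$, so that roots have large $N_I$. Call $I$ *terminal* if it is maximal with $N_I\le1$. Then $N_I>1/32$, so $1/|I|\asymp(n\lambda_I)^{1/5}$. Put $\lambda_*(s):=\lambda_I$ for $s$ in a terminal interval $I$.

*Lemma 4.2:* In every chart, $\int_{-1/4}^{1/4}(n\lambda_*)^{1/5}ds\lesssim F$, and there are $O(F)$ terminal intervals. In some chart, $W$ contains at least $cF$ terminal intervals.

*Proof:* It suffices to prove $q_n(s,f(s))\asymp(n\lambda_*(s))^{1/5}$. Arclength is comparable to $ds$, and turning angle is comparable to $f''$. Therefore
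$$q_n\asymp n^{1/5}+\sup_{J\ni s}|J|^{-1}\chi\big(n|J|^2f''(3J)\big).$$
Let $I\ni s$ be terminal. A term with $J\supseteq I$ is at most $(n\lambda_I)^{1/5}$. A term with $J\subset I$ is at most $n|I|f''(3I)\le1/|I|$. This gives the upper bound.

The lower bound is clear if $\lambda_I=\lambda_0$. Otherwise take the largest $J\supseteq I$ with $\lambda_J=\lambda_I$. Lemma 4.1(iii) gives $n|J|^2f''(3J)\gtrsim N_J\gtrsim1$. The term of $J$ is thus $\gtrsim N_J^{1/5}/|J|=(n\lambda_I)^{1/5}$. ∎

## V. LIMITS FOR ARBITRARY ESTIMATORS

Now regard $D^0=D(x)$ as a known reference matrix. The truth is an unknown member $D$ of a known class $\mathcal F_\sigma$ of planar EDMs, and we observe $D+\sigma G$. Define
$$\mathfrak m:=\liminf_{\sigma\to0}\ \sigma^{-2}\inf_{\tilde D}\sup_{D\in\mathcal F_\sigma}\mathbb E_G\|\tilde D-D\|^2,$$
where the infimum is over all estimators. Both theorems below are proved in Appendix C.

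### A. Nearly Exact One-Sided Bounds

A method that is told the bounds are exact can simply return them. A slack of the size of the floor removes this advantage.

*Theorem 5.1:* Let $\Omega$ be normalized and $n\ge n_0$. Let $\mathcal F_\sigma$ consist of the planar EDMs with $D\ge D^0$ and $\|D-D^0\|^2\le C_0\sigma^2F$, where $C_0$ is a large absolute constant. Then $\mathbb E_x\mathfrak m\asymp F$. The same holds with $D\le D^0$.

FSMDS attains this order at such matrices. If $D=D^0+\sigma\Theta+o(\sigma)$, the proof of Lemma 2.1 gives the limiting error $\Pi(\Theta+G)-\Theta$, where $\Pi=\Pi_{\pm R\mathcal M}$. Its norm is at most $\|\Pi G\|+2\|\Theta\|$.

### B. Two-Sided Bounds

*Theorem 5.2:* Let $\Omega$ be normalized, $n\ge n_0$ and $\tau>0$. Let $\mathcal F_\sigma$ consist of the planar EDMs with $(1-\tau\sigma)D^0\le D\le(1+\tau\sigma)D^0$. Then
$$\mathbb E_x\mathfrak m\asymp\min\{n,\ n\tau,\ n^2\tau^2\}.$$

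So two-sided bounds have no floor. However, they gain at most a constant factor until their relative width falls below the noise level.

## VI. CONCLUSION

For uniform planar networks and small Gaussian noise, the error left by exact one-sided bounds is determined, up to absolute constants, by the curvature of the boundary. Changing the regularizer in (1) has no effect on it, and under nearly exact bounds no estimator improves its order.

The results concern global minimizers, and they send $\sigma\to0$ at fixed $n$. We do not analyze the stationary points found by the algorithm of [1], nor claim to predict the values measured on its real data. A curvature formula in three dimensions is left open.

## APPENDIX A
## PROOF OF THEOREM 3.1: LOWER BOUND

For $n<n_0$, both $F$ and $\operatorname{sd}(R\mathcal M)\in[\frac12,2n]$ have order one. Let $n\ge n_0$. The event $\mathcal E_0^c$ contributes $O(ne^{-cn})$ to either statistical dimension, while $F\gtrsim n^{1/5}$. By Lemmas 2.1 and 2.2, it remains to prove $\mathbb E\operatorname{sd}(\mathcal M)\asymp F$.

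*Lemma A.1:* With probability at least $c$, there are a set $S$ of indices, a motion $v^0$ and vectors $e_i$ such that
$$|S|\asymp F,\qquad\|v^0\|^2\lesssim F,\qquad1\le|e_i|\le5,$$
and the following holds. For every $\omega\in\{0,1\}^S$, adding $\omega_ie_i$ to $v^0_i$ for each $i\in S$ gives a motion $v^\omega\in\mathcal M$.

*Proof:* Use a chart in which $W$ contains $\gtrsim F$ terminal intervals. Call $J\subset W$ *active* if it contains a terminal interval and is either a root or has larger $\lambda$ than its parent. Each terminal $I\subset W$ lies in an active $J$ with $\lambda_J=\lambda_I$.

(i) *One convex function for each active interval.* We construct a convex $\varphi_J$ on $\Omega$ with $|\nabla\varphi_J|\lesssim1$ and
$$\partial^2_{(1,\gamma)}\varphi_J\gtrsim\lambda_J|J|^2\quad\text{on }\{s\in3J,\ 0\le h\le H_J/512\},\ \text{for all }\gamma.\tag{4}$$
For a root, take $\varphi_J(x)=|x|^2/2$.

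Otherwise let $\ell$ be the affine function that agrees with $f$ at the endpoints of $9J$. On $9J$, the difference $\ell-f$ is the integral of the Green function of $9J$ against $f''$. That Green function is at most $9|J|/4$, and at least $|J|$ on $3J\times3J$. By Lemma 4.1,
$$\ell-f\ge H_J/256\ \text{ on }3J,\qquad\ell-f\lesssim H_J\ \text{ on }9J.$$
Outside $9J$ we have $\ell\le f$. Put
$$u:=\frac{s-s_J}{|J|},\qquad d:=\frac{\ell(s)-y}{H_J},\qquad\varphi_J:=H_J\frac{d^3}{5-u}\ \text{ where }d>0,$$
and $\varphi_J:=0$ elsewhere.

On the cap $\Omega\cap\{d>0\}$ we have $|u|\le4.5$ and $d\lesssim1$. The Hessian of $d^3/(5-u)$ has positive diagonal and determinant $3d^4/(5-u)^4$. The first and second derivatives vanish as $d\to0$. So $\varphi_J$ is convex on $\Omega$.

On the set in (4) we have $d\ge1/512$, so this Hessian is uniformly positive definite there. Since $u$ changes at rate $1/|J|$, (4) follows. Finally $|\nabla\varphi_J|\lesssim1+\theta_J\lesssim1$.

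(ii) *The collective stretching.* Put
$$\Phi:=\sum_{J\text{ active}}N_J^{-2/5}\varphi_J,\qquad v_i^0:=\nabla\Phi(x_i).$$
The roots contribute $O(n^{1/5})$ to $\mathbb E\|v^0\|^2$. Every other cap contains $O(N_J)$ sample points in expectation.

A point lies in $O(1)$ caps of each generation. Their sizes $N_J$ are comparable to that of the interval of the same generation below the point, and these sizes decrease geometrically. So the square of the sum of the relevant weights is at most a constant times the sum of their squares.

Active intervals with a common value $\lambda$ are disjoint and lie in $\{\lambda_*\ge\lambda\}$. Summing over powers of two,
$$\mathbb E\|v^0\|^2\lesssim\sum_JN_J^{1/5}\le\sum_\lambda(n\lambda)^{1/5}\,|\{\lambda_*\ge\lambda\}|\lesssim F.$$

(iii) *The free points.* Fix a small constant $\epsilon\le1/512$. Put $i\in S$ if $s_i$ lies in a terminal $I\subset W$ and $x_i$ is the only sample point in $\{s\in3I,\ h\le\epsilon H_I\}$. Since $N_I\asymp1$, each $I$ supplies such a point with probability at least $c(\epsilon)$.

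Thus $\mathbb E|S|\gtrsim F$, while $|S|\lesssim F$ always. Together with Markov's inequality for $\|v^0\|^2$, this gives the stated sizes with probability at least $c$. Set $e_i:=(f'(s_i),-1)$.

(iv) *Feasibility.* Let $i\in S$ and suppose $\langle x_j-x_i,e_i\rangle>0$. The segment $[x_i,x_j]$ lies below the line of slope $f'(s_i)$ through $x_i$. By convexity of $f$, its points have height at most $\epsilon H_I$, and
$$\langle x_j-x_i,e_i\rangle\le\epsilon H_I.$$
Since $x_i$ is alone in its region, $|s_j-s_i|\ge|I|$.

Take the active $J\supseteq I$ with $\lambda_J=\lambda_I$. The part of the segment with $|s-s_i|\le|I|$ lies in the set in (4). Integrating the second derivative of $\Phi$ gives
$$(Rv^0)_{ij}\gtrsim N_J^{-2/5}\lambda_J|J|^2|I|^2=N_I^{-2/5}H_I\ge H_I.$$
For small $\epsilon$ we obtain $\langle x_j-x_i,e_i\rangle\le\frac12(Rv^0)_{ij}$. This also holds when the left side is nonpositive, since $\Phi$ is convex. With $\omega_i=0$ off $S$, we conclude that
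$$(Rv^\omega)_{ij}=(Rv^0)_{ij}-\omega_i\langle x_j-x_i,e_i\rangle-\omega_j\langle x_i-x_j,e_j\rangle\ge0.\qquad∎$$

On the event of the lemma, choose $\omega_i=1$ exactly when $\langle g_i,e_i\rangle>0$. Then $\mathbb E_g\langle g,v^\omega\rangle\gtrsim F$, and $\|v^\omega\|\le C\sqrt F$ for all $\omega$. Hence $\operatorname{gw}(\mathcal M)\gtrsim\sqrt F$, and $\mathbb E\operatorname{sd}(\mathcal M)\gtrsim F$. ∎

## APPENDIX B
## PROOF OF THEOREM 3.1: UPPER BOUND

We bound $\langle g,v\rangle$ over $v\in\mathcal M$ with $\|v\|\le1$. It suffices to treat strict $v$.

A field is *monotone* if $\langle v(x)-v(x'),x-x'\rangle\ge0$ for all $x,x'$. For strict $v$ and small $a>0$, the map $x_i\mapsto x_i-av_i$ is 1-Lipschitz. Kirszbraun's theorem extends it to a 1-Lipschitz map $\Lambda$ of the plane. Then $(\mathrm{id}-\Lambda)/a$ is a continuous monotone extension of $v$, which we also call $v$.

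Below, $K$ is an axis-parallel rectangle with sides of order one.

*Lemma B.1:* Let $V$ be monotone. Suppose four points lie diagonally beyond the four corners of $K$, with both offsets between $c$ and $C$. Then $\sup_K|V|$ is at most a constant times the largest value of $|V|$ at these points.

*Proof:* For $z\in K$, choose the point $z'$ for which the signs of $z'-z$ match those of $V(z)$. Then
$$c|V(z)|\le\langle V(z),z'-z\rangle\le\langle V(z'),z'-z\rangle\lesssim|V(z')|.\qquad∎$$

*Lemma B.2:* Fix an invertible $T$, a parallelogram $P=x_0+TK$ and a measurable set $E\subset P$. Let $N\ge2$ satisfy $n\operatorname{area}(P)\lesssim N$. With probability at least $1-N^{-2}$, every continuous monotone $v$ and every $u\in\mathbb R^2$ satisfy
$$\sum_{x_i\in E}\langle g_i,v(x_i)\rangle\lesssim\sqrt N\log^2N\,\Big(|u|+\|T^{-1}\|\sup_P|T^\top(v-u)|\Big).$$

*Proof:* The field $V(z):=T^\top(v(x_0+Tz)-u)$ is monotone. Divide $K$ into $4^k$ equal rectangles $K'$. We claim that
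$$\sum_{K'}\operatorname{diam}V(K')\lesssim2^k\sup_K|V|.\tag{5}$$
The argument uses Minty's change of variables [13], in the manner of [14]. Scale so that $|V|\le1$ on $K$. By Minty's theorem, $\Psi:=\mathrm{id}+V$ is a bijection of the plane. Monotonicity gives
$$|\Psi z-\Psi z'|\ge\max\{|z-z'|,\ |Vz-Vz'|\}.$$
The set $\Psi(K')$ is connected, so its $c2^{-k}$-neighborhood has area $\gtrsim2^{-k}\operatorname{diam}V(K')$. This neighborhood lies in $\Psi(3K')$. So these neighborhoods have bounded overlap, and they all lie in a disc of bounded radius. This proves (5).

Choose $k_1$ with $4^{k_1}\asymp N$. Bernstein's inequality and a union bound give the following, with the stated probability.

- For each rectangle of level $k\le k_1$, the sum of the $g_i$ over the corresponding points of $E$ has norm $O(2^{-k}\sqrt N\log N)$.
- For each rectangle of level $k_1$, the sum of the $|g_i|$ is $O(\log N)$.

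Telescope $v(x_i)$ along the centers of the nested rectangles containing the point. By (5), each of the $O(\log N)$ levels contributes at most $C\sqrt N\log N$ times the bracket. So does the final remainder. ∎

(i) *Pieces.* Fix a large constant $t_0>64$. For $I\subset W$ with $N_I\ge t_0$, define the *cell*
$$Q_I:=\{s\in I,\ H_I/16<h\le H_I\}.$$
By Lemma 4.1(i), the rest of the strip is covered by the sets $\{s\in I,\ h\le H_I\}$ with $I$ maximal subject to $N_I<t_0$. Call their union the *rim*. By Lemma 4.2 it contains $O(F)$ sample points in expectation.

Cover the part of $\Omega$ outside all strips by $O(1)$ squares of constant size whose fivefold dilates lie in $\Omega$. Assign each point of $\Omega$, deterministically, to one cell, rim or square containing it.

The values of $N_I$ lie in $n2^{\mathbb Z}$. Intervals with $N_I=t\ge t_0$ are disjoint, and $1/|I|\le(n\lambda_*/t)^{1/5}$ on each of them. Hence
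$$\#\{I:N_I=t\}\lesssim t^{-1/5}F.\tag{6}$$

Call a set *full* if it contains at least half its expected number of sample points. The *core* of an interval $J$ is
$$\{|s-s_J|\le|J|/6,\ H_J/2\le h\le H_J\}.$$
Let $\mathcal E_1$ be the event that all root cores are full, the four corner squares of each fivefold dilate are full, and Lemma B.2 holds for each covering square with $N=n$. It fails with probability $O(n^{-2})$, so $\mathbb E\|g\|^2\mathbf 1_{\mathcal E_1^c}\lesssim1$.

Work on $\mathcal E_1$. Each corner square has a sample point with $|v_i|\lesssim n^{-1/2}$. By Lemmas B.1 and B.2, the covering squares contribute $O(\log^2n)=O(\sqrt F)$ to $\langle g,v\rangle$. It remains to treat one chart.

(ii) *Bad cells.* The four *corner boxes* of $I$ are given by
$$0.6\le\frac{|s-s_I|}{|I|}\le0.7,\qquad\frac h{H_I}\in\Big[\frac1{64},\frac1{32}\Big]\cup[3,4].$$
Let $I^\pm$ be the neighbors of $I$ of equal length. Introduce coordinates $z$ by
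$$x=(s_I,f(s_I))+Tz,\qquad T:=\begin{pmatrix}|I|&0\\|I|f'(s_I)&H_I\end{pmatrix}.$$
Then $\|T^{-1}\|\lesssim1/H_I$. Over $3I$, Lemma 4.1(iii) gives $0\le z_2-h/H_I\le3/256$. So $Q_I$ lies in the rectangle $K=[-\frac12,\frac12]\times[\frac1{16},2]$, and the corner boxes are placed as Lemma B.1 requires.

Call the cell *good* if its corner boxes and the cores of $I,I^-,I^+$ are full, and Lemma B.2 holds for its assigned set with $N=N_I$. A cell is bad with probability $O(N_I^{-2})$. Cauchy–Schwarz gives
$$\mathbb E\,\mathbf 1_{\rm bad}\sum_{x_i\in Q_I}|g_i|^2\lesssim1.$$
By (6) there are $O(F)$ cells. So the restriction of $g$ to the rim and the bad cells has expected squared norm $O(F)$. That norm bounds their contribution to $\langle g,v\rangle$.

(iii) *One good cell.* Let $\|v\|_J^2$ be the sum of $|v_i|^2$ over
$$\{s\in3J,\ H_J/64\le h\le8H_J\}.$$
These sets have bounded overlap by Lemma 4.1, so $\sum_J\|v\|_J^2\lesssim1$.

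In each full core choose a sample point $p_J$ with least $|v|$. Then $|v(p_J)|\lesssim\|v\|_J/\sqrt{N_J}$. For $p$ to the left of $p'$, define
$$e(p,p'):=\frac{\langle v(p')-v(p),p'-p\rangle}{s(p')-s(p)}\ge0.$$
For a good cell put
$$b_I:=e(p_{I^-},p_I)+e(p_I,p_{I^+}),\qquad A:=\|v\|_I/\sqrt{N_I}.$$
Choose also a point of least $|v|$ in each corner box. At all seven chosen points, $|v|\lesssim A$ and $|z|\lesssim1$.

Let $V:=T^\top(v-v(p_I))$. Its second component $V_2$ is $O(H_IA)$ at the seven points. The definition of $e$ then gives
$$|V_1(p_{I^\pm})|\lesssim|I|b_I+H_IA.$$
Each corner point lies horizontally between $p_{I^-}$ and $p_{I^+}$, with margin at least $1/8$ in $z_1$. Monotonicity against these two points gives the same bound for $V_1$ at the corner points. Lemmas B.1 and B.2 now bound the contribution of the cell by
$$C\log^2N_I\,\Big(\|v\|_I+\sqrt{N_I}\,b_I/\theta_I\Big).\tag{7}$$

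(iv) *A chain through the cells.* Fix $t\ge t_0$ and $\lambda$. Let $\mathcal A$ be the set of $I\subset W$ with $N_I=t$ and $\lambda_I=\lambda$, and suppose it is nonempty. Its members have a common length $w$.

Starting from the roots, split $J$ whenever $|J|>w$ and $3J$ contains a member of $\mathcal A$. This gives a partition $\mathcal C_{t,\lambda}$ of $[-\frac14,\frac14]$ of Whitney type. It contains each $I\in\mathcal A$ together with $I^\pm$, and its two end intervals are roots.

Adjacent members differ in length by at most a factor of two. Otherwise the triple of the shorter one's parent would lie in the triple of the longer one, and the longer one would have been split. So adjacent values of $\theta$ differ by a factor of at most $64$.

If $J\in\mathcal C_{t,\lambda}$ is not a root, its parent equals or adjoins an equally long strict ancestor of a member of $\mathcal A$. Lemma 4.1 gives
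$$\lambda_J\le64\lambda,\qquad N_J\ge t/64>1.$$
These bounds also hold for roots. The second implies $\lambda_J\le\lambda_*$ on $J$. Therefore
$$\sum_{J\in\mathcal C_{t,\lambda}}\lambda_J|J|\lesssim\int\min\{\lambda,\lambda_*(s)\}\,ds.\tag{8}$$

Let $k_J$ be the total length of the two runs of members with non-full cores immediately to the left and right of $J$. Put $\xi_{J,\lambda}:=64^{k_J}$, which does not depend on $v$. If $m$ given cores are all non-full, so is their union. By Chernoff's inequality this has probability at most $e^{-cmt_0}$. For large $t_0$ it follows that $\mathbb E\xi_{J,\lambda}^2\lesssim1$.

Join the points $p_J$ of the full cores from left to right. Consider an edge from $p_J$ to $p_{J'}$, with slope $\gamma$. Its horizontal length is at least $(|J|+|J'|)/3$, so the heights of its ends affect $\gamma$ by $O(\theta_J+\theta_{J'})$. The variation of $f'$ from $J$ to $J'$ is at most the sum of the values $\theta$ along the way. Hence
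$$|\gamma-f'(s_J)|\lesssim\xi_{J,\lambda}\theta_J,$$
and likewise for $J'$.

We now use the duality between stresses and expansive motions, as in [4], [5]. Here it amounts to summing
$$e(p_J,p_{J'})=\langle v(p_{J'})-v(p_J),(1,\gamma)\rangle$$
by parts along the path. The coefficient of $v(p_J)$ has norm $O(\xi_{J,\lambda}\theta_J)$. This includes the two ends, which are roots and have $\theta_J\asymp1$.

Every edge term is nonnegative, and each occurs in at most two of the $b_I$. Since $\theta_J/\sqrt{N_J}=\sqrt{\lambda_J|J|/n}$, we obtain
$$\sum_{I\in\mathcal A\text{ good}}b_I\lesssim\sum_{J\in\mathcal C_{t,\lambda}}\xi_{J,\lambda}\sqrt{\lambda_J|J|/n}\ \|v\|_J.\tag{9}$$

(v) *Summation.* On $\mathcal A$ we have $\theta_I=\lambda^{2/5}(t/n)^{3/5}$. Multiply (9) by $\sqrt t/\theta_I$, sum over $\lambda$, and apply Cauchy–Schwarz in $J$. This gives
$$\sum_{I\text{ good},\,N_I=t}\sqrt t\,b_I/\theta_I\lesssim Y_t,$$
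where
$$Y_t^2:=(n/t)^{1/5}\sum_J\lambda_J|J|\Big(\sum_{\lambda:\,J\in\mathcal C_{t,\lambda}}\lambda^{-2/5}\xi_{J,\lambda}\Big)^2 .$$
For any set of powers of two, $(\sum\lambda^{-2/5})^2\lesssim\sum\lambda^{-4/5}$. Minkowski's inequality, (8) and Lemma 4.2 yield
$$\mathbb EY_t^2\lesssim(n/t)^{1/5}\int\sum_\lambda\lambda^{-4/5}\min\{\lambda,\lambda_*\}\,ds\lesssim(n/t)^{1/5}\int\lambda_*^{1/5}ds\lesssim t^{-1/5}F.$$

By (6) and (7), the good cells contribute at most
$$C\sum_t\log^2t\,\big(t^{-1/10}\sqrt F+Y_t\big),$$
uniformly in $v$. The sum runs over a geometric sequence of values $t\ge t_0$, so its $L^2$ norm is $O(\sqrt F)$. Together with (i) and (ii), this proves $\mathbb E\operatorname{sd}(\mathcal M)\lesssim F$. ∎

## APPENDIX C
## PROOFS OF THEOREMS 5.1 AND 5.2

We use Assouad's lemma [15, Thm. 2.12] in the following form. Suppose that $\mathcal F_\sigma$ contains matrices $D^0+\sigma\Theta_\omega+o(\sigma)$ for $\omega\in\{0,1\}^m$. Suppose that $\|\Theta_\omega-\Theta_{\omega'}\|^2$ is comparable to $a$ times the Hamming distance, with $a\lesssim1$. Then adjacent hypotheses have bounded Kullback–Leibler divergence, and $\mathfrak m\gtrsim am$.

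*Proof:* (Thm. 5.1) The estimator $D^0$ gives the upper bound. For the lower bound, work on $\mathcal E_0$ and the event of Lemma A.1. The motions
$$u^\omega:=n^{-1/2}\big(v^\omega+n^{-1/2}x\big)$$
are strict, and $\Theta_\omega:=\pm Ru^\omega$ satisfies $\|\Theta_\omega\|^2\lesssim F$. By (3) they give members of $\mathcal F_\sigma$ when $C_0$ is large.

Their differences are supported on $S$, and $|S|\lesssim n^{1/3}$. By Lemma 2.2(i), Assouad's lemma applies with $a=1$ and $m=|S|$. ∎

*Proof:* (Thm. 5.2) (i) *Lower bound.* Put $\tau':=\min\{\tau,1\}$ and $m:=\lceil n\tau'\rceil$. Take $m$ disjoint discs $B(c_k,\eta)$, with $\eta\asymp m^{-1/2}$, inside a small disc of constant radius around the origin. Except with probability $Ce^{-cn}$, Lemma 2.2(i) applies to all motions supported in that small disc.

Define
$$u^k(x):=\tfrac12\tau'\,(\eta-|x-c_k|)_+\,(1,0).$$
Every sum of distinct $u^k$ is $\tau/2$-Lipschitz. By the expansion in (3), it gives a member of $\mathcal F_\sigma$ for small $\sigma$.

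Keep the discs for which both $B(c_k,\eta)$ and $B(c_k,\eta/2)$ contain $\asymp n\eta^2$ sample points. Since $n\eta^2\gtrsim1$, the expected number kept is $\gtrsim m$. For these discs, $n\|u^k\|^2\asymp(n\tau'/m)^2\le1$. Assouad's lemma gives
$$\mathbb E\mathfrak m\gtrsim(n\tau')^2/m\asymp\min\{n,n\tau,n^2\tau^2\}.$$

(ii) *Upper bound.* The sets $(\mathcal F_\sigma-D^0)/\sigma$ are bounded, and their cluster points lie in
$$\mathcal P:=\{Rv:\ |(Rv)_{ij}|\le\tau D^0_{ij}\text{ for all }i,j\}.$$
Projecting the data onto $D^0+\mathcal V$, for a linear subspace $\mathcal V$, gives
$$\mathfrak m\le\dim\mathcal V+\sup_{\Theta\in\mathcal P}\operatorname{dist}^2(\Theta,\mathcal V).$$
The choices $\mathcal V=\operatorname{range}R$ and $\mathcal V=\{0\}$ give $2n$ and $O(n^2\tau^2)$. It remains to treat $1/n\le\tau\le1$.

Take a square grid of side $\eta:=(n\tau)^{-1/2}$. Let $\mathcal V$ be the image under $R$ of the motions that are rigid on each grid square. Then $\dim\mathcal V\lesssim n\tau$.

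For a grid square $Q$ meeting $\Omega$, fix $z\in Q\cap\Omega$. For $\rho\le1$, the disc $B((1-\rho)z,\rho)$ lies in $\Omega$. Place three discs of radius $\rho/10$ symmetrically in it, centered at distance $\rho/2$ from its center. Let $\rho_Q$ be the least $\rho\in\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$ for which each of the three contains a sample point.

If some $\rho_Q$ does not exist, set it to $1$ and use $\operatorname{range}R$ instead of $\mathcal V$. This costs $O(1)$ in expectation. The scale $\rho$ fails with probability at most $3e^{-cn\rho^2}$. Since $n\eta^2\ge1$, we get $\mathbb E\rho_Q^4\lesssim\eta^4$.

Let $p_1,p_2,p_3$ be sample points in the three discs, and let $Rv\in\mathcal P$. Subtract a rigid motion so that $v(p_1)=0$ and $v(p_2)$ is parallel to $p_2-p_1$. The constraints on this nondegenerate triangle give $|v(p_j)|\lesssim\tau\rho_Q$. For $x_i\in Q$ they then give
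$$|\langle v_i,x_i-p_j\rangle|\lesssim\tau\rho_Q^2,\qquad j=1,2,3.$$
Taking differences in $j$ shows that $|v_i|\lesssim\tau\rho_Q$.

Let $n_Q$ be the number of sample points in $Q$. By Lemma 2.2, the squared distance from $Rv$ to $\mathcal V$ is $\lesssim n\tau^2\sum_Qn_Q\rho_Q^2$. By Cauchy–Schwarz, its expectation is $\lesssim n^2\tau^2\eta^2=n\tau$. ∎
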